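\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Lip}{Lip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Sharp Linearity Rates for Laplacian Eigenmaps of Demonstrations, Uniformly in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gupta, Nayak and Billard build an $n$-dimensional latent space for a demonstration of $N$ points from the Laplacian of $n+1$ paths joined by a cycle. They state that the embedded demonstration is linear up to $O(N^{-2})$. We show that this rate is incorrect and determine the true one, jointly in the dimension and the path lengths. For every $n\ge3$, the relative nonlinearity is of exact order
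\[
\min\{n^{3/2}/N,\;N^{-1/4}\}+\sigma/(N\sqrt n),
\]
where $N$ is the shortest length and $\sigma$ is the standard deviation of the lengths. The lengths may differ by any fixed factor below $2$. The upper bound holds when the cycle is replaced by any connected graph, and in that generality the factor $2$ cannot be increased. Thus the unweighted eigenmap is quasi-linear uniformly in the dimension, and high dimension straightens trajectories of unequal length. The same expression gives the smallest possible Lipschitz constant of the nonlinear term in the latent dynamics. We also prove a version for weighted neighbourhood graphs in place of paths.
\end{abstract}

\section{Introduction}
\noindent In learning from demonstration, a robot motion is often encoded as a dynamical system (DS) that converges to a target. One way to guarantee convergence is to map the demonstration diffeomorphically to a latent space in which it follows a simple stable system. Gupta, Nayak and Billard \cite{GNB} obtain such a space from Laplacian eigenmaps. They take $n+1$ copies of a path with $N$ nodes, join the last nodes in a cycle, and use $n$ low eigenvectors as coordinates.

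Their main result \cite[Proposition 3]{GNB} asserts that each embedded path is straight up to $O(N^{-2})$. It does not track the dimension, and it relies on identical paths and on the symmetry of the cycle. The rate is also too optimistic. Already for $n=4$, two coordinates that are claimed to agree up to $O(N^{-2})$ differ by about $\pi/(2\sqrt5N)$ (Remark \ref{rem:counter}).

This paper determines the nonlinearity of the same embedding up to constant factors, in every dimension and for unequal lengths. For equal lengths it grows like $n^{3/2}/N$ until $n$ reaches $\sqrt N$, and then saturates at $N^{-1/4}$. Unequal lengths add a term that \emph{decreases} with the dimension. The upper bound uses no symmetry. We show that a path is nearly straight whenever its last node is embedded near the origin, and that connectivity alone forces the last nodes to be there.

Section \ref{sec:bg} discusses earlier work and Section \ref{sec:setup} defines the measure of nonlinearity. Section \ref{sec:graph} analyses the Laplacian and states the main results. Section \ref{sec:ds} translates them into a statement about the latent DS, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

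\section{Background \& Related Work}\label{sec:bg}
\noindent Diffeomorphisms are used to learn stable motions in \cite{PS,Rana}, where the latent system is fixed in advance. Fichera and Billard \cite{FB} derive the latent space from Laplacian eigenmaps \cite{BN}. They prove that eigenvectors sharing an eigenvalue send every path to a line. For paths of equal length the cycle supplies such a pair, which settles dimension two. The higher-dimensional construction and the $O(N^{-2})$ claim are in \cite{GNB}. We take the graph model and the Chebyshev form \eqref{eq:cos} of the eigenvectors from these two papers.

For identical copies, the graph is a rooted product \cite{GM}, and its Laplacian splits into blocks indexed by the eigenvalues of the joining graph. Skardal \cite{Sk} expands the resulting eigenvalues for weak and strong coupling. This splitting is unavailable for unequal lengths. The sum of tangents in our example for large length ratios is familiar from quantum star graphs \cite{BKW}.

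In spectral clustering, well-separated clusters are known to embed near orthogonal rays \cite{SWY,GHH,MS}. Lemma \ref{lem:band}(b) is in the spirit of those results. Their errors are small because of strong separation, whereas here the ratio of eigenvalues across the gap stays bounded. Lemma \ref{lem:junction} is a resolvent form of the spectral measure bounds of Lyons and Oveis Gharan \cite{LOG}, and it uses their shortest-path argument.

The contributions of this paper are the following.
\begin{enumerate}
\item Matching upper and lower bounds for the embedding of \cite{GNB}, for all $n\ge3$ and every choice of lengths within a fixed factor below $2$ (Theorem \ref{thm:main}).
\item The same upper bound for every connected joining graph, with a proof that the factor $2$ is the threshold (Theorem \ref{thm:main}, Proposition \ref{prop:two}).
\item An extension from paths to weighted neighbourhood graphs (Theorem \ref{thm:arms}).
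\item A two-sided estimate for the nonlinear term of the latent DS (Proposition \ref{prop:ds}).
\end{enumerate}

\section{Problem Setup}\label{sec:setup}
\noindent A demonstration is a sequence of $m$ samples of a trajectory approaching an attractor. An embedding assigns to it latent points $x_1,\dots,x_m\in\R^n$, which a diffeomorphism is then fitted to map onto the samples. Let $\ell$ be the line through $x_1$ and $x_m$. We define the \emph{nonlinearity} of the embedded demonstration as
\begin{equation}\label{eq:eta}
\eta=\frac{\max_i\operatorname{dist}(x_i,\ell)}{\norm{x_1-x_m}}.
\end{equation}
It is invariant under rotations, translations and scaling.

Throughout, $\norm{\cdot}$ is the Euclidean norm and $e_k$ is a standard basis vector. For $b\in\R^K$ we put $|b|_0=\min_t\norm{b-t\one}$. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. Constants depend only on the parameter $\kappa$ or $A$ introduced below. In particular, they do not depend on the dimension, the number of samples or the joining graph.

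\section{Generating a Graph from the Demonstrations}\label{sec:graph}
\noindent Let $K=n+1\ge2$. The $k$th demonstration, or copy of a demonstration, is represented by a connected graph $F_k$ with positive edge weights, which we call an \emph{arm}. It has $N_k\ge2$ nodes, and its last sample $o_k$ is its \emph{root}. The \emph{junction} $H$ is any connected simple graph on $\{1,\dots,K\}$. Its Laplacian $L_H$ has eigenvalues $0=\mu_0<\mu_1\le\dots\le\mu_n$. The graph $G$ consists of the disjoint arms and a unit-weight edge $o_ko_l$ for every edge $kl$ of $H$.

Let $L$ be the Laplacian of $G$, with eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ and orthonormal eigenvectors $u_0,u_1,\dots$. The eigenmap is
\[
\Phi(\nu)=(u_1(\nu),\dots,u_n(\nu)).
\]
Put $N=\min_kN_k$ and $\sigma=K^{-1/2}|(N_1,\dots,N_K)|_0$. Our main setting is the following.
\begin{itemize}
\item[(P)] Each arm is a unit-weight path $\nu^k_1,\dots,\nu^k_{N_k}=o_k$. Moreover, $N\ge3$ and $N_k-1\le\kappa(N-1)$ for a fixed $\kappa\in[1,2)$.
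\end{itemize}
In this setting $\eta_k$ denotes the nonlinearity of $\Phi(\nu^k_1),\dots,\Phi(\nu^k_{N_k})$. The graph of \cite{GNB} is the case where $\kappa=1$ and $H$ is a cycle.

Much of the analysis needs less. Let $\E_k$ be the quadratic form of the Laplacian of $F_k$, and let $\gamma_k$ be its smallest positive eigenvalue. Delete the row and column of the root from this Laplacian to get a matrix $D_k$, with smallest eigenvalue $d_k$. Put
\[
d=\max_kd_k,\qquad T=1/(Nd).
\]
We call the arms \emph{$A$-regular} if, for all $k$, all functions $f$ and all $\nu,\nu'\in F_k$,
\begin{equation}\label{eq:reg}
N_k\le AN,\qquad \gamma_k\ge(1+1/A)\,d,\qquad |f(\nu)-f(\nu')|^2\le AT\,\E_k(f).
\end{equation}

Setting (P) is $A$-regular with $A$ depending only on $\kappa$. Indeed, with $\tau=(2\kappa+1)/5<1$ we have $N_k\le\tau(2N-1)$, and
\[
d_k=4\sin^2\frac{\pi}{4N_k-2},\qquad \gamma_k=4\sin^2\frac{\pi}{2N_k},\qquad d\asymp N^{-2},\qquad T\asymp N.
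\]
Hence $\gamma_k/d\ge\inf_{0<t\le\pi/6}\sin^2t/\sin^2(\tau t)>1$. The last condition in \eqref{eq:reg} follows from the Cauchy--Schwarz inequality along the path.

\subsection{Analysis of the Laplacian}
Assume that the arms are $A$-regular. Let $V=\operatorname{span}(u_1,\dots,u_n)$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. For a function $f$ on $G$, define $Rf,Sf\in\R^K$ by $(Rf)_k=f(o_k)$ and $(Sf)_k=\sum_{\nu\in F_k}f(\nu)$. Then
\[
f^\top Lf=\sum_k\E_k(f)+(Rf)^\top L_H(Rf).
\]
We attach three vectors in $\R^n$ to each arm:
\[
r_k=\Phi(o_k),\qquad w_k=\sum_{\nu\in F_k}\Phi(\nu),\qquad q_k=\Lambda w_k.
\]
Summing the eigenequations over $F_k$ gives
\begin{equation}\label{eq:flux}
\sum_l(L_H)_{kl}\,r_l=q_k,\qquad\text{and therefore}\qquad\sum_kq_k=0.
\end{equation}

The first lemma describes the bottom of the spectrum. Part (a) shows in particular that $\Phi$ is unique up to an orthogonal map.

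\begin{lemma}\label{lem:band}
(a) $\lambda_n\le d<\lambda_{n+1}$.

(b) Every $f\in V$ satisfies $\sum_k\max_{F_k}f^2\lesssim\norm f^2/N$ and $\norm{Sf}^2\asymp N\norm f^2$. Consequently, for all $b\in\R^K$,
\begin{equation}\label{eq:frame}
\Big\|\sum_kb_kr_k\Big\|\lesssim N^{-1/2}\norm b,\qquad \Big\|\sum_kb_kw_k\Big\|\asymp N^{1/2}|b|_0 .
\end{equation}

(c) $\min\{d,\mu_j/N\}\lesssim\lambda_j\le\mu_j/N$ for $1\le j\le n$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:band}.
\end{proof}

The junction will enter the upper bounds only through the vectors
\[
g_k=(I+TL_H)^{-1}(e_k-\one/K).
\]
We bound them with an elementary inequality. On any connected unit-weight graph with Laplacian $\mathcal L$, a function $f$ with zero sum satisfies
\begin{equation}\label{eq:nash}
\norm f_\infty^4\le16\norm f^2\,f^\top\mathcal Lf .
\end{equation}
To see this, assume $f(\nu)=\norm f_\infty=M>0$ and take a shortest path from $\nu$ to the nonempty set $\{f\le M/2\}$. If it has $s$ edges, then $\norm f^2\ge sM^2/4$ and $f^\top\mathcal Lf\ge M^2/(4s)$.

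\begin{lemma}\label{lem:junction}
For every connected $H$,
\[
\norm{g_k}\le\min\big\{K^{3/2}/T,\ \sqrt2\,T^{-1/4},\ 1/(T\mu_1)\big\}.
\]
\end{lemma}
\begin{proof}
The vector $g=g_k$ has zero sum, and the third bound follows by diagonalising $L_H$. Put $M=\norm g_\infty$ and $E=g^\top L_Hg$. The definition of $g$ gives $\norm g^2+TE=g(k)\le M$. By \eqref{eq:nash},
\[
M^2\le4\norm g\sqrt E\le2T^{-1/2}(\norm g^2+TE)\le2T^{-1/2}M.
\]
Thus $\norm g^2\le M\le2T^{-1/2}$. Also, $g$ changes sign and $H$ has diameter less than $K$, so $M^2\le KE\le KM/T$. Hence $\norm g\le\sqrt K M\le K^{3/2}/T$.
\end{proof}

In setting (P), write $\lambda_j=4\sin^2(\theta_j/2)$ for $1\le j\le n$. Lemma \ref{lem:band}(a) gives $0<\theta_j\le\pi/(2N-1)$, so $N_k\theta_j\le\tau\pi$. Solving the recursion along a path gives amplitudes $a_{kj}$ such that
\begin{equation}\label{eq:cos}
u_j(\nu^k_i)=a_{kj}\cos\big((i-\tfrac12)\theta_j\big),\qquad \sum_{i\le s}u_j(\nu_i^k)=a_{kj}\frac{\sin(s\theta_j)}{2\sin(\theta_j/2)}.
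\end{equation}
In particular, the coordinates of $r_k$ and $q_k$ are
\begin{equation}\label{eq:rq}
r_{kj}=a_{kj}\cos\big((N_k-\tfrac12)\theta_j\big),\qquad q_{kj}=2a_{kj}\sin(\theta_j/2)\sin(N_k\theta_j).
\end{equation}

We now show that the roots are embedded close to the origin, relative to the size $N^{-1/2}$ of an embedded arm.

\begin{lemma}\label{lem:roots}
Let $\bar r=K^{-1}\sum_kr_k$. Then $\sqrt N\norm{r_k-\bar r}\lesssim\norm{g_k}$ and $\sqrt N\norm{\bar r}\lesssim K^{-1/2}$. If the rooted arms are identical, then $\bar r=0$. In setting (P), $\sqrt N\norm{\bar r}\lesssim\sigma/(N\sqrt K)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:roots}.
\end{proof}

\subsection{Nonlinearity of the latent space}
The next lemma identifies the nonlinearity of a path with the spread of the eigenvalues that it sees. We write $\sd_\rho$ for the standard deviation under a probability vector $\rho$. Since
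\[
\sd_\rho(z)^2=\tfrac12\sum_{j,j'}\rho_j\rho_{j'}(z_j-z_{j'})^2,
\]
it changes by a bounded factor when the weights do, and also when a bi-Lipschitz function is applied to $z$.

\begin{lemma}\label{lem:spread}
Let $m\ge3$, $0<\theta_j\le\pi/m$, $\lambda_j=4\sin^2(\theta_j/2)$ and $a\in\R^n\setminus\{0\}$. Consider the points $x_i=(a_j\cos((i-\frac12)\theta_j))_j$, $1\le i\le m$. Put $c=x_1-x_m$ and $\rho_j=c_j^2/\norm c^2$. Then, with absolute constants,
\[
\eta\asymp m^2\sd_\rho(\lambda).
\]
Moreover, $\eta\le\frac12$, and replacing $\ell$ in \eqref{eq:eta} by any other line reduces $\eta$ by a factor of at most $2\sqrt2$.
\end{lemma}

\begin{lemma}\label{lem:residual}
In setting (P), let $\bar\lambda_k=q_k^\top\Lambda q_k/\norm{q_k}^2$. Then $\bar\lambda_k\asymp N^{-2}$ and
\begin{equation}\label{eq:residual}
\eta_k\asymp N^{7/2}\norm{(\Lambda-\bar\lambda_k)q_k}=N^{7/2}\min_t\norm{(\Lambda-t)q_k}.
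\end{equation}
\end{lemma}
\begin{proof}[Proofs of Lemmas \ref{lem:spread} and \ref{lem:residual}]
See Appendix \ref{app:spread}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Assume (P), and put
\[
\varepsilon=\min\Big\{\frac{n^{3/2}}{N},\ \frac1{N^{1/4}}\Big\}+\frac{\sigma}{N\sqrt n}.
\]
(a) For every connected junction $H$ and every $k$,
\[
\eta_k\lesssim\norm{g_k}+\frac{\sigma}{N\sqrt n}\lesssim\varepsilon .
\]
(b) If $H$ is the cycle and $n\ge3$, then $\max_k\eta_k\asymp\varepsilon$ for every choice and ordering of the lengths.

All constants depend only on $\kappa$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Since $\sigma\le N$, the nonlinearity is always $O(N^{-1/4}+n^{-1/2})$. Up to constants, the cycle is the worst connected junction. For equal lengths, an expander junction gives $O(1/N)$ in every dimension, by the third bound of Lemma \ref{lem:junction}.

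\begin{remark}\label{rem:counter}
In \cite{GNB} each coordinate is rescaled to equal $1$ at the first node. This does not change the order of $\eta$. Indeed, $\sum_ka_{kj}^2\asymp1/N$ by \eqref{eq:cos}. For equal lengths on the cycle, rotational symmetry then shows that the sum of $a_{kj}^2$ over an eigenspace is comparable to its dimension divided by $KN$. The two normalisations therefore give comparable weights to each eigenvalue in Lemma \ref{lem:spread}. For fixed $n\ge3$ the rate is thus $1/N$.

The failure of the $O(N^{-2})$ claim can also be checked directly. For $n=4$ there are two double eigenvalues, corresponding to the eigenvalues $\mu=(5\mp\sqrt5)/2$ of the $5$-cycle. By \eqref{eq:flux} and \eqref{eq:rq},
\[
\mu\cos\big((N-\tfrac12)\theta\big)=2\sin(\theta/2)\sin(N\theta).
\]
As $\theta\le\pi/(2N-1)$, this forces $N\theta\to\pi/2$. The last entry of the rescaled vector is then asymptotic to $\pi/(2\mu N)$. The two last entries differ by $(1+o(1))\pi/(2\sqrt5N)$.
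\end{remark}

\begin{remark}
The rate $N^{-2}$ can be recovered on the unweighted cycle by using more copies than $n+1$. Take $K\ge2n$ equal paths. Each eigenvalue $\mu$ of the cycle gives an eigenvalue $\lambda(\mu)\le d$ of $L$, namely the smallest eigenvalue of the path Laplacian plus $\mu e_Ne_N^\top$. Its unit eigenvector $f$ satisfies $\mu f_N=\lambda\sum_if_i$, so $\lambda'(\mu)=f_N^2\le d^2N/\mu^2$. The $n$ largest $\mu$ lie in $[4\cos^2(\pi n/2K),4]$. With their profiles $f$ as coordinates, Lemma \ref{lem:spread} gives $\eta\lesssim n^2/(K^2N)$. This is $O(N^{-2})$ once $K\ge n\sqrt N$.
\end{remark}

The restriction on the lengths in Theorem \ref{thm:main}(a) is sharp.

\begin{proposition}\label{prop:two}
For every $\kappa>2$ there is a sequence of graphs with $n,N\to\infty$, complete junction, and unit-weight paths satisfying $N_k-1\le\kappa(N-1)$, along which the nonlinearity of one path stays bounded away from zero.
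\end{proposition}
\begin{proof}
See Appendix \ref{app:two}.
\end{proof}

Finally, quasi-linearity does not depend on the Chebyshev form of the eigenvectors. Let $\phi_k\ge0$ be the unit eigenvector of $D_k$ for $d_k$, extended by zero at the root.

\begin{theorem}\label{thm:arms}
For $A$-regular arms and any connected junction, there are vectors $v_k\in\R^n$ such that
\[
\frac{\max_{\nu\in F_k}\norm{\Phi(\nu)-\phi_k(\nu)v_k}}{\max_{\nu\in F_k}\norm{\Phi(\nu)}}\lesssim\min\Big\{\frac{n^{3/2}}{T},\ \frac1{T^{1/4}}\Big\}+\frac1{\sqrt n}.
\]
The last term can be omitted if the rooted arms are identical.
\end{theorem}
\begin{proof}
See Appendix \ref{app:arms}.
\end{proof}

For example, consider paths with $N_k\le\kappa N$ and arbitrary edge weights in $[1,B]$, where $\kappa^2B<4$. Comparing their quadratic forms with those of unit-weight paths shows that they are $A$-regular for large $N$, with $A=A(\kappa,B)$ and $T\asymp N$. So the weights may come from a kernel evaluated on noisy samples, provided they stay in this range.

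\section{Formulation of the Latent Dynamics}\label{sec:ds}
\noindent Assume (P), fix $k$, and write $m=N_k$, $x_i=\Phi(\nu_i^k)$ and $x^*=x_m$. Consider systems of the form
\begin{equation}\label{eq:ds}
\dot x=-(x-x^*)+h(x),\qquad h(x^*)=0,
\end{equation}
with $h:\R^n\to\R^n$ Lipschitz. We say that $h$ \emph{reproduces} the path if the solution starting at $x_1$ visits $x_2,\dots,x_{m-1}$ in order and tends to $x^*$. As in \cite{PS}, this concerns the orbit and does not prescribe the visiting times.

\begin{proposition}\label{prop:ds}
Every $h$ that reproduces the path has $\Lip h\ge\eta_k$. There is one with $\Lip h\lesssim\eta_k$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:ds}.
\end{proof}

Every solution of \eqref{eq:ds} satisfies $\norm{x(t)-x^*}\le e^{-(1-\Lip h)t}\norm{x(0)-x^*}$. When $\varepsilon$ is small, each embedded demonstration therefore lies exactly on the closure of an orbit of a globally exponentially stable DS whose nonlinear term has Lipschitz constant $O(\varepsilon)$. On the cycle with $n\ge3$, no smaller order is possible for the worst path.

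\section{Conclusion}\label{sec:concl}
\noindent We determined the order of the nonlinearity of the Chebyshev latent space as a function of the dimension, the number of samples and the spread of the lengths. The upper bound needs only a connected junction, and a version of it holds for general regular arms. The results are theoretical and do not address the error made in fitting the diffeomorphism. The behaviour at length ratio exactly $2$ is left open.

\appendices

\section{Proof of Lemma \ref{lem:band}}\label{app:band}
(a) Extend a lowest eigenvector of each $D_k$ by zero. These $K=n+1$ functions vanish at all roots and span a space on which the Rayleigh quotient of $L$ is at most $d$. On $\ker S$, which has codimension $K$, the quotient is at least $\min_k\gamma_k>d$. Apply the min--max principle.

(b) For $f\in V$ we have $\sum_k\E_k(f)\le d\norm f^2$. By \eqref{eq:reg},
\[
\max_{F_k}f^2\le\frac2{N_k}\sum_{F_k}f^2+2AT\E_k(f).
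\]
Summing over $k$ and using $Td=1/N$ gives the first claim. Splitting $f$ on each arm into its mean and the remainder gives
\[
\norm f^2\le\sum_k\Big(\frac{(Sf)_k^2}{N_k}+\frac{\E_k(f)}{\gamma_k}\Big)\le\frac{\norm{Sf}^2}{N}+\frac{A}{A+1}\norm f^2.
\]
Together with Cauchy--Schwarz, this yields $N\norm f^2/(A+1)\le\norm{Sf}^2\le AN\norm f^2$.

In the basis $u_1,\dots,u_n$, the matrices of $R|_V$ and $S|_V$ have rows $r_k$ and $w_k$. The first has norm $\lesssim N^{-1/2}$. The second maps $V$ injectively into the $n$-dimensional space $\one^\perp$, hence onto it, with all singular values $\asymp N^{1/2}$. Transposing gives \eqref{eq:frame}.

(c) For the upper bound, test with functions that are constant on each arm and whose vector of values lies in the span of the first $j+1$ eigenvectors of $L_H$. For the lower bound, \eqref{eq:reg} gives, for every $f$,
\[
\norm f^2\le2AN\norm{Rf}^2+2A^2d^{-1}f^\top Lf.
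\]
If $Rf$ is orthogonal to the first $j$ eigenvectors of $L_H$, then $\norm{Rf}^2\le f^\top Lf/\mu_j$. These are $j$ linear conditions on $f$, so $1/\lambda_j\lesssim N/\mu_j+1/d$. \qed

\section{Proof of Lemma \ref{lem:roots}}\label{app:roots}
Since $e_k-\one/K=g_k+TL_Hg_k$, equation \eqref{eq:flux} gives
\[
r_k-\bar r=\sum_lg_k(l)\,r_l+T\Lambda\sum_lg_k(l)\,w_l .
\]
We have $T\norm\Lambda\le1/N$, so both terms have norm $\lesssim N^{-1/2}\norm{g_k}$ by \eqref{eq:frame}. Taking $b=\one/K$ in \eqref{eq:frame} gives $\norm{\bar r}\lesssim(NK)^{-1/2}$.

Suppose that the arms are identical, with Laplacian $L_F$ and root $o$. Then $L=I\otimes L_F+L_H\otimes e_oe_o^\top$ commutes with the averaging operator $\Pi=(\one\one^\top/K)\otimes I$. By Lemma \ref{lem:band}(a), $V$ is a sum of eigenspaces, so $\Pi V\subset V$. For $f\in V$ we have $S\Pi f=0$, because $f$ has zero sum. Lemma \ref{lem:band}(b) then gives $\Pi f=0$. Hence $\bar r=0$.

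Now assume (P). The average over $l$ of $\sum_k(N_k-N_l)^2$ is $2K\sigma^2$. We can therefore choose one of the lengths, $M$, so that $\delta_k=N_k-M$ satisfies $\norm\delta^2\le2K\sigma^2$. Note that $|\delta_k|<N$. We use the identity
\[
\sin(M\theta)\cos\big((N_k-\tfrac12)\theta\big)-\cos\big((M-\tfrac12)\theta\big)\sin(N_k\theta)=-\cos(\theta/2)\sin(\delta_k\theta).
\]
Set $\theta=\theta_j$, multiply by $a_{kj}$ and sum over $k$. The second term on the left disappears, because $\sum_kq_{kj}=0$. Let $\chi$ equal $\operatorname{sign}\delta_k$ on the first $|\delta_k|$ nodes of path $k$, and zero elsewhere. By \eqref{eq:cos}, we obtain the exact formula
\[
\bar r_j=-\frac{\sin\theta_j}{K\sin(M\theta_j)}\,\langle u_j,\chi\rangle .
\]
As $M\theta_j\le\tau\pi$, the prefactor is $O(1/(KN))$. For a unit vector $f\in V$, Lemma \ref{lem:band}(b) gives
\[
|\langle f,\chi\rangle|\le\sum_k|\delta_k|\max_{F_k}|f|\lesssim N^{-1/2}\norm\delta.
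\]
Hence $\sum_{j=1}^n\langle u_j,\chi\rangle^2\lesssim K\sigma^2/N$, and $\sqrt N\norm{\bar r}\lesssim\sigma/(N\sqrt K)$. \qed

\section{Proofs of Lemmas \ref{lem:spread} and \ref{lem:residual}}\label{app:spread}
\emph{Lemma \ref{lem:spread}.} We have $(x_1-x_i)_j=c_jP_i(\theta_j)$, where
\[
c_j=2a_j\sin\frac{m\theta_j}2\sin\frac{(m-1)\theta_j}2,\qquad P_i(\theta)=\frac{\sin(i\theta/2)\sin((i-1)\theta/2)}{\sin(m\theta/2)\sin((m-1)\theta/2)}\in[0,1].
\]
Minimising $\sum_jc_j^2(P_i(\theta_j)-t)^2$ over $t$ shows that $\eta=\max_i\sd_\rho(P_i)\le\frac12$. It also shows that the foot of $x_i$ on $\ell$ lies between $x_1$ and $x_m$.

For $0<s<t\le m$ and $0<\theta\le\pi/m$, the product formula for the sine gives
\[
\frac{d}{d(\theta^2)}\log\frac{\sin(s\theta/2)}{\sin(t\theta/2)}=\sum_{p\ge1}\frac{4\pi^2p^2\,(t^2-s^2)}{(4\pi^2p^2-s^2\theta^2)(4\pi^2p^2-t^2\theta^2)}\asymp t^2-s^2.
\]
For $2\le i\le m-1$ we also have $P_i\asymp i^2/m^2$, and $d\lambda/d(\theta^2)=\sin\theta/\theta\asymp1$. Thus $dP_i/d\lambda\asymp i^2(m-i)/m$. This is $O(m^2)$ for all $i$, and is of order $m^2$ for $i=\lfloor m/2\rfloor+1$. The estimate for $\eta$ follows.

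Finally, suppose that all $x_i$ are within distance $\beta$ of some line, and let $\Pi$ project orthogonally to its direction. Let $z\ne0$ be the vector from some $x_i$ to its foot on $\ell$. Then $\norm{\Pi z}$ and $\norm{\Pi c}$ are at most $2\beta$. Since $z\perp c$, Bessel's inequality gives $\norm{\Pi z}^2/\norm z^2+\norm{\Pi c}^2/\norm c^2\ge1$. As $\norm z\le\norm c$, we get $\norm z\le2\sqrt2\beta$. \qed

\medskip
\emph{Lemma \ref{lem:residual}.} Let $f$ be the projection onto $V$ of the indicator of $F_k$, and put $M_s=w_k^\top\Lambda^sw_k$. By \eqref{eq:frame},
\[
(Sf)_k=\norm f^2=M_0\asymp N.
\]
Hence $\norm f_\infty\gtrsim1$, and \eqref{eq:nash} applied to $G$ gives $M_1=f^\top Lf\gtrsim1/N$. By Cauchy--Schwarz,
\[
N^{-2}\lesssim M_1/M_0\le M_2/M_1\le M_3/M_2\le d.
\]
It follows that $\norm{q_k}^2=M_2\asymp N^{-3}$ and $\bar\lambda_k=M_3/M_2\asymp N^{-2}$.

Apply Lemma \ref{lem:spread} with $m=N_k$. By \eqref{eq:rq},
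\[
c_j=\frac{\sin((m-1)\theta_j/2)}{2\sin(\theta_j/2)\cos(m\theta_j/2)}\,q_{kj}.
\]
The factor is $\asymp N$ because $m\theta_j\le\tau\pi$. So $\rho_j\asymp q_{kj}^2/\norm{q_k}^2$, and $\eta_k\asymp N^2\norm{(\Lambda-\bar\lambda_k)q_k}/\norm{q_k}$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\emph{Upper bound.} Let $\lambda=4\sin^2(\theta/2)$ with $0\le\theta\le\pi/(2N-1)$. Since $|\cos\omega|\ge\frac2\pi|\omega-\frac\pi2|$ on $[0,\pi]$,
\begin{equation}\label{eq:zero}
\big|\cos\big((N_k-\tfrac12)\theta\big)\big|\gtrsim N\Big|\theta-\frac{\pi}{2N_k-1}\Big|\gtrsim N^2|\lambda-d_k|.
\end{equation}
By \eqref{eq:rq}, $|q_{kj}|\lesssim|a_{kj}|/N$, and hence $|(\lambda_j-d_k)q_{kj}|\lesssim N^{-3}|r_{kj}|$. Taking $t=d_k$ in \eqref{eq:residual} gives $\eta_k\lesssim\sqrt N\norm{r_k}$. Lemmas \ref{lem:junction} and \ref{lem:roots} now prove (a).

\medskip
\emph{Lower bound.} Let $H$ be the cycle with $K\ge4$, and put $\eta_*=\max_k\eta_k$. Here $\mu_j=4\sin^2(\pi\lceil j/2\rceil/K)$, so Lemma \ref{lem:band}(c) gives
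\begin{equation}\label{eq:cycle}
\min\{1,Nj^2/K^2\}\lesssim N^2\lambda_j\le4\pi^2Nj^2/K^2 .
\end{equation}
By Lemma \ref{lem:residual}, there is $c_0=c_0(\kappa)\in(0,1)$ such that $\bar\lambda_k\ge2c_0N^{-2}$ for all $k$. Put
\[
J=\frac{\sqrt{c_0}}{2\pi}\,\frac K{\sqrt N}\le n.
\]

\emph{Case 1: $J\ge2$.} There are at least $J/4$ integers $j\in[J/2,J]$. For each of them, \eqref{eq:cycle} gives $N^{-2}\lesssim\lambda_j\le c_0N^{-2}$. Thus $|\lambda_j-\bar\lambda_k|\ge c_0N^{-2}$ for every $k$, and $\sum_kq_{kj}^2=\lambda_j^2\norm{Su_j}^2\asymp N^{-3}$. By \eqref{eq:residual},
\[
K\eta_*^2\gtrsim N^7\sum_{j,k}(\lambda_j-\bar\lambda_k)^2q_{kj}^2\gtrsim J\asymp K/\sqrt N.
\]
So $\eta_*\gtrsim N^{-1/4}$. In this case $\sigma/(N\sqrt K)\le K^{-1/2}\lesssim N^{-1/4}$, and therefore $\eta_*\gtrsim\varepsilon$.

\emph{Case 2: $J<2$.} Now $K\lesssim\sqrt N$, so $\lambda_1\asymp d\asymp N^{-2}$ by \eqref{eq:cycle}. Then \eqref{eq:frame} gives
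\begin{equation}\label{eq:qframe}
\Big\|\sum_sb_sq_s\Big\|\asymp N^{-3/2}|b|_0\qquad(b\in\R^K).
\end{equation}
By \eqref{eq:rq}, $r_k=\Omega_k(\Lambda)q_k$, where
\[
\Omega_k(\lambda)=\frac{\cos((N_k-\frac12)\theta)}{2\sin(\theta/2)\sin(N_k\theta)}.
\]
On the interval $[\lambda_1,d]$ we have $\theta\asymp1/N$ and $\sin(N_k\theta)\asymp1$. Differentiating gives $|\Omega_k'(\lambda)|\lesssim N^3$ there. Put $t_k=\Omega_k(\bar\lambda_k)$. From \eqref{eq:residual} and \eqref{eq:zero},
\begin{equation}\label{eq:tk}
\norm{r_k-t_kq_k}\lesssim N^{-1/2}\eta_*,\qquad|t_k|\gtrsim N^3|\bar\lambda_k-d_k|.
\end{equation}
For $k\ne l$, let $p\in\R^K$ solve $L_Hp=e_k-e_l$. By \eqref{eq:flux}, $r_k-r_l=\sum_sp_sq_s$. Combining this with \eqref{eq:qframe} and \eqref{eq:tk} gives
\begin{equation}\label{eq:potential}
|p-t_ke_k+t_le_l|_0\lesssim N\eta_* .
\end{equation}
Suppose that the two arcs between $k$ and $l$ have $s$ and $K-s$ edges. Then $p$ is an arithmetic progression on each arc, with steps of size $1-s/K$ and $s/K$ respectively.

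First take $s=\lfloor K/3\rfloor$. As $K\ge4$, the longer arc has at least $K/2\ge2$ interior vertices, and its step is at least $1/5$. On these vertices the vector in \eqref{eq:potential} equals $p$, so its distance from the constants is $\gtrsim K^{3/2}$. This proves
\begin{equation}\label{eq:first}
\eta_*\gtrsim K^{3/2}/N .
\end{equation}

Next take any $k\ne l$. We have $|p|_0\le K^{3/2}$, so \eqref{eq:potential} and \eqref{eq:first} give $|t_ke_k-t_le_l|_0\lesssim N\eta_*$. This vector has a zero coordinate, and hence $|t_k|\lesssim N\eta_*$. By \eqref{eq:tk}, $|\bar\lambda_k-d_k|\lesssim N^{-2}\eta_*$. Using \eqref{eq:residual} and $\norm{q_k}\asymp N^{-3/2}$, we get $\norm{(\Lambda-d_k)q_k}\lesssim N^{-7/2}\eta_*$ for every $k$. Since $\sum_kq_k=0$, \eqref{eq:qframe} yields
\[
N^{-3/2}|(d_1,\dots,d_K)|_0\asymp\Big\|\sum_k(d_k-\Lambda)q_k\Big\|\lesssim KN^{-7/2}\eta_* .
\]
The formula for $d_k$ gives $|d_k-d_l|\asymp N^{-3}|N_k-N_l|$, so $|(d_1,\dots,d_K)|_0\asymp N^{-3}\sigma\sqrt K$. Thus $\eta_*\gtrsim\sigma/(N\sqrt K)$. Together with \eqref{eq:first}, this gives $\eta_*\gtrsim\varepsilon$. \qed

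\section{Proof of Proposition \ref{prop:two}}\label{app:two}
Fix $2<\alpha<\beta<\min\{\kappa,3\}$. Take one path with $N$ nodes, $p$ paths with $\lfloor\alpha N\rfloor$ nodes and $p$ paths with $\lfloor\beta N\rfloor$ nodes. Let $H$ be complete on $K=2p+1$ vertices, and let $N,p\to\infty$. Constants here may depend on $\alpha$ and $\beta$. Write eigenvalues as $4\sin^2(\theta/2)$ with $\theta=\omega/N$, and set
\[
\Delta_k(\omega)=\cos\big((N_k-\tfrac12)\theta\big)-\tfrac2K\sin(\theta/2)\sin(N_k\theta).
\]
According to the length of the path, $\Delta_k$ tends to $\cos\omega$, $\cos\alpha\omega$ or $\cos\beta\omega$, in $C^1$ on bounded intervals. Put $\omega_1=\pi/(\alpha+\beta)$ and $\omega_2=2\omega_1$, and fix $\omega_0\in(\omega_2,\pi/2)$.

As $L_H=KI-\one\one^\top$, the matrix $L$ is a rank-one perturbation of the direct sum of the path Laplacians with $K$ added at each root. The eigenvalues of the $k$th summand with $\omega\le\omega_0$ are simple and are given by the zeros of $\Delta_k$. On $[0,\omega_0]$, the function $\cos\omega$ has no zero, while $\cos\alpha\omega$ and $\cos\beta\omega$ each have one zero, which is simple and interior. So the direct sum eventually has $2p$ such eigenvalues, and $L$ has at most $2p+1$.

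We now list them. By summing the eigenequation over each path, one sees that the function $a_k\cos((i-\frac12)\theta)$ is an eigenvector of $L$ whenever $a\neq0$, the product $a_k\Delta_k(\omega)$ is independent of $k$, and $\sum_ka_k\sin(N_k\theta)=0$. Besides the constant vector, this gives two kinds of eigenvectors.

For each of the two groups of long paths, take the zero of its $\Delta_k$ and any $a$ supported on that group with zero sum. This gives $2(p-1)$ eigenvectors, all vanishing on the short path.

Next take $a_k=1/\Delta_k(\omega)$. None of the three limiting cosines vanishes at $\omega_1$ or $\omega_2$. Near these points,
\[
\frac1p\sum_k\frac{\sin(N_k\theta)}{\Delta_k(\omega)}\longrightarrow\tan\alpha\omega+\tan\beta\omega=\frac{\sin((\alpha+\beta)\omega)}{\cos\alpha\omega\,\cos\beta\omega}
\]
uniformly. The limit changes sign at both points. We obtain two more eigenvectors, with $\omega\to\omega_1$ and $\omega\to\omega_2$. Each has $|a_k|\asymp1$ for all $k$, and so has squared norm $\asymp KN$.

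The list has $2p+1=n+1$ members, so it accounts for $u_0,\dots,u_n$. On the short path only the last two coordinates are nonzero. They receive comparable weights $\rho_j$, and their eigenvalues differ by an amount of order $N^{-2}$. Lemma \ref{lem:spread} with $m=N$ gives $\eta\gtrsim1$. \qed

\section{Proof of Theorem \ref{thm:arms}}\label{app:arms}
Fix $j$ and $k$, and write $b=u_j(o_k)$. On $F_k\setminus\{o_k\}$, the function $z=u_j-b$ satisfies $(D_k-\lambda_j)z=\lambda_jb\one$. Decompose $z=v_{kj}\phi_k+z'$ with $z'\perp\phi_k$. By Cauchy interlacing, $D_k\ge\gamma_k\ge(1+1/A)d$ on $\phi_k^\perp$. Since $\lambda_j\le d$, it follows that $\norm{z'}\le A|b|\sqrt{N_k}$. Extending $z'$ by zero at the root, we get
\[
\E_k(z')=\lambda_j\big(\norm{z'}^2+b\langle\one,z'\rangle\big)\lesssim dNb^2.
\]
The last condition in \eqref{eq:reg} now gives $\max|z'|\lesssim|b|$. Therefore $|u_j(\nu)-v_{kj}\phi_k(\nu)|\lesssim|r_{kj}|$ on $F_k$. Squaring and summing over $j$ gives
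\[
\norm{\Phi(\nu)-\phi_k(\nu)v_k}\lesssim\norm{r_k}\qquad(\nu\in F_k).
\]
On the other hand, $\max_{F_k}\norm\Phi\ge\norm{w_k}/N_k\gtrsim N^{-1/2}$ by \eqref{eq:frame}. Lemmas \ref{lem:junction} and \ref{lem:roots} finish the proof. \qed

\section{Proof of Proposition \ref{prop:ds}}\label{app:ds}
Translate so that $x^*=0$, and hence $x_1=c$. For the lower bound we may assume $\Lip h\le1$, because $\eta_k\le\frac12$. The solution starting at $c$ then satisfies $\norm{x(t)}\le\norm c$. Variation of constants gives $\norm{x(t)-e^{-t}c}\le(\Lip h)\norm c$, so $\eta_k\le\Lip h$.

For the upper bound, put $\zeta_j=m^2\theta_j^2\in(0,\tau^2\pi^2]$. The function $Z(y)=\sin\sqrt y/\sqrt y$ is entire, and it is bounded below by a positive constant on $[0,\tau^2\pi^2]$. For $0\le\xi\le1$ define
\[
y(\xi)=\Big(1-\frac1{2m}\Big)^2-\xi\Big(1-\frac1m\Big),\qquad Q(\zeta,\xi)=\frac{\int_0^\xi Z(\zeta y(\xi'))\,d\xi'}{\int_0^1Z(\zeta y(\xi'))\,d\xi'} .
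\]
As $\xi$ increases, $m\sqrt{y(\xi)}$ decreases from $m-\frac12$ to $\frac12$. Evaluating the integrals gives
\[
c_jQ(\zeta_j,\xi)=a_{kj}\Big[\cos\big(m\sqrt{y(\xi)}\,\theta_j\big)-\cos\big((m-\tfrac12)\theta_j\big)\Big].
\]
So the curve with these coordinates passes through $x_m,\dots,x_1$ in order. On $[0,\tau^2\pi^2]\times[0,1]$ we have $\partial_\xi Q\asymp1$, and all derivatives of $Q$ of order at most three are bounded uniformly in $m$.

Let $\bar\zeta=\sum_j\rho_j\zeta_j$, with $\rho$ as in Lemma \ref{lem:spread}. Change the parameter to $s=Q(\bar\zeta,\xi)\in[0,1]$, and write $\tilde Q(\zeta,s)=Q(\zeta,\xi)$. Then $\partial_s\tilde Q\asymp1$, $|\partial_\zeta\partial_s^2\tilde Q|\lesssim1$ and $\tilde Q(\bar\zeta,s)=s$. Hence the curve $\Gamma(s)=(c_j\tilde Q(\zeta_j,s))_j$ satisfies
\[
\norm{\Gamma(s)-\Gamma(s')}\asymp\norm c\,|s-s'|,\qquad\norm{\Gamma''(s)}\lesssim\norm c\sd_\rho(\zeta)\asymp\norm c\,\eta_k .
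\]
Define $h(\Gamma(s))=\Gamma(s)-s\Gamma'(s)$. This vanishes at $s=0$, and its derivative in $s$ is $-s\Gamma''(s)$. So $h$ has Lipschitz constant $\lesssim\eta_k$ on the curve. By Kirszbraun's theorem \cite{Kir}, a Lipschitz map from a subset of $\R^n$ to $\R^n$ extends to all of $\R^n$ with the same constant. For such an extension, $x(t)=\Gamma(e^{-t})$ solves \eqref{eq:ds}, so $h$ reproduces the path. \qed

\end{document}
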